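# The cost of weak regularization for leave-one-out cross validation in high-dimensional logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the accuracy of leave-one-out cross validation (LO) depends on the ridge parameter $\lambda$ in high-dimensional logistic regression. Rahnama Rad, Zhou and Maleki bounded the mean squared error of LO, as an estimate of the out-of-sample error, by $O(\lambda^{-2}/n)$ for small $\lambda$. We show that the correct exponent is $3/2$. The upper bound $O(\lambda^{-3/2}/n)$ needs only second moments of the features. Our main result is a finite sample lower bound that matches it up to a power of $\log(1/\lambda)$, for isotropic Gaussian features at the linear separability threshold $n=2p$. Consequently, for every aspect ratio $n/p\le 2$ and $\lambda=n^{-\gamma}$, the worst-case mean squared error of LO tends to zero if $\gamma<2/3$ and to infinity if $\gamma>2/3$. An independent test set of size $n$ is accurate for all $\gamma<1$.

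## 1 Introduction

A risk estimate that is used for tuning has to be trusted along the whole regularization path, including the end where the penalty is weak and the fit is least stable. Let $D=\{(y_i,x_i)\}_{i=1}^n$ be i.i.d. observations with $y_i\in\{0,1\}$ and $x_i\in\mathbb R^p$. Put $z_i\triangleq(2y_i-1)x_i$ and $\ell(u)\triangleq\log(1+e^{-u})$. Ridge regularized logistic regression computes

$$\hat\beta\triangleq\arg\min_{\beta\in\mathbb R^p}\Big\{\sum_{i=1}^n\ell(z_i^\top\beta)+\frac\lambda2\|\beta\|^2\Big\}.\tag{1}$$

Let $z_o$ be a fresh observation and $\hat\beta_{/i}$ the fit without observation $i$. The out-of-sample error and its leave-one-out estimate are

$$\mathrm{Err}_{\rm out}\triangleq\mathbb E[\ell(z_o^\top\hat\beta)\mid D],\qquad \mathrm{LO}\triangleq\frac1n\sum_{i=1}^n\ell(z_i^\top\hat\beta_{/i}).$$

Rahnama Rad et al. (2020) proved that $\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\le C_v/n$ for a wide class of penalized generalized linear models. Their Corollary 1 makes $C_v$ explicit for (1). If the features are Gaussian with covariance at most $(\rho/p)I$, and $\delta=n/p$, then $C_v\sim64\rho^2\delta/\lambda^2$ as $\lambda\to0$. This gives consistency when $\lambda\gg n^{-1/2}$.

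In their experiment with $\lambda=0.1$, the bound exceeds the simulated error by a factor of several thousand. One might therefore hope that LO behaves like an average of $n$ independent test losses, whose mean squared error is $O(\lambda^{-1}/n)$.

We show that the worst case lies halfway between these two exponents. A short argument improves $\lambda^{-2}$ to $\lambda^{-3/2}$, and most of the paper proves that no further power of $\lambda$ can be gained. The example consists of Gaussian features and random labels at the threshold of Cover (1965). The lower bound allows $\lambda$ to decrease with $n$, so it also locates the scale $\lambda\approx n^{-2/3}$ at which LO stops being consistent in mean square.

### 1.1 Notation

For $S\subseteq[n]$, $\beta_S$ is the solution of (1) with the sum restricted to $S$. We write $S+i$ and $S-i$ for adding and deleting an index. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $t_+=\max(t,0)$. The letters $c,C$ are positive absolute constants that may change from line to line.

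### 1.2 Earlier work on the variance of LO

Zou et al. (2024) extended the $O(1/n)$ bound to non-differentiable penalties, with a constant that depends on $\lambda$. Zou et al. (2026) treat $K$-fold cross validation, and prove a variance lower bound of order $1/n$ for ridge least squares with $\lambda>1/4$. Park and Lee (2026) study inference for the realized error of unpenalized logistic regression.

The closest work is Pintelas (2026), which computes the limiting variance of cross validation in linear models with a fixed penalty. Traces of products of inverse Hessians govern the covariance of the held-out losses there, as they do here. That paper shows that the variance is strongly inflated for least squares near interpolation and for piecewise linear losses with a small penalty. It does not cover classification.

To our knowledge, neither the worst-case dependence on $\lambda$ for (1) nor the consistency threshold was known.

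## 2 Main results

### 2.1 Our assumptions

The upper bound uses only the scaling of Rahnama Rad et al. (2020).

**Assumption 1.** The observations are i.i.d. and $\mathbb E\,x_ix_i^\top\preceq(\rho/p)I$.

Nothing is assumed about the labels. The parameters will enter only through

$$\tau\triangleq\rho\delta/\lambda,\qquad \delta\triangleq n/p.$$

The lower bound concerns one particular model.

**Assumption 2.** We have $n=2p$ and $x_i\sim\mathcal N(0,I/p)$, and $y_i$ is a fair coin independent of $x_i$.

This is a correctly specified logistic model with zero coefficients. It satisfies Assumption 1 with $\tau=2/\lambda$. The data are linearly separable with probability $1/2$ (Cover, 1965), so the model lies on the boundary for the existence of the maximum likelihood estimate (Candès and Sur, 2020).

Any improvement of $\lambda^{-2}$ has to use more about the loss than convexity and a bounded derivative, as the next example shows.

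**Example 1.** Replace $\ell$ by the linear loss $-u$, and let $z_i\sim\mathcal N(0,\rho I/p)$. Then $\mathrm{Err}_{\rm out}=0$ and $\mathrm{LO}=-(n\lambda)^{-1}\sum_{i\ne j}z_i^\top z_j$, so

$$\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2=2\Big(1-\frac1n\Big)\frac{\rho^2\delta}{n\lambda^2}.$$

Thus the general Theorem 1 of Rahnama Rad et al. (2020), which covers this loss, has the optimal power of the curvature.

### 2.2 Main theorems

**Theorem 1.** Under Assumption 1, for all $n\ge2$, $p\ge1$ and $\lambda>0$,

$$\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\le\frac{1.68\,\tau+2.12\,\tau^{3/2}}{n}.$$

Appendix C contains the proof. Our main result shows that the exponent $3/2$ is attained.

**Theorem 2.** There is an absolute constant $\lambda_0>0$ with the following property. Suppose that Assumption 2 holds and $n^{-3/4}\le\lambda\le\lambda_0$, and let $\theta\triangleq\lambda^{-3/2}/n$. Then

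$$\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\ge\frac{\min(\theta,\sqrt\theta)}{\log^{157}(1/\lambda)}.$$

The proof is in Appendix D. We have not tried to optimize the logarithmic factor or $\lambda_0$.

Here is an informal outline, ignoring logarithms. At the threshold, the held-out margins $z_i^\top\hat\beta_{/i}$ are spread over a range of length $\lambda^{-1/2}$. About $n/2=p$ of them are negative, and observations with large positive margins contribute almost nothing to the Hessian. The Hessian is therefore controlled by a nearly square Gaussian matrix, and has about $n\sqrt\lambda$ eigenvalues of order $\lambda$. Each such eigenvalue adds $(\lambda p)^{-2}$ to the covariance of two held-out losses, for a total of $\theta$.

Two difficulties arise in making this rigorous. First, the fit itself selects the rows of the nearly square matrix. We handle this by a union bound over all subsets of rows, which is affordable because $(n\sqrt\lambda)^2\gg n$. Second, one observation can change the Hessian substantially, so we cannot linearize the fit. We instead use Gaussian integration by parts, and locate the small eigenvectors near a subspace that does not depend on that observation.

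### 2.3 Extensions

Let $\mathcal M$ be the supremum of $\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2$ over all distributions satisfying Assumption 1, for given $n,p,\rho,\lambda$.

**Corollary 1.** Let $n$ be even and $\delta\le2$.

(a) There is an absolute constant $\tau_0$ such that, for $\tau_0\le\tau\le n^{2/3}$,

$$\frac{c\,\tau^{3/2}}{n\log^{157}\tau}\le\mathcal M\le\frac{4\tau^{3/2}}n.$$

(b) Fix $\rho$ and $\delta$, and let $\lambda=n^{-\gamma}$. As $n\to\infty$, $\mathcal M\to0$ if $\gamma<2/3$, and $\mathcal M\to\infty$ if $\gamma>2/3$.

Both statements remain true if the supremum is restricted to centered Gaussian features.

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, put $\bar\tau=\min(\tau,n^{3/4})$. Let the first $n/2$ features be independent $\mathcal N(0,\lambda\bar\tau/n)$, let the others be zero, and let the labels be independent fair coins. Assumption 1 holds because $\lambda\tau/n=\rho/p$.

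Rescaling $\beta$ turns this problem into that of Assumption 2 with penalty $2/\bar\tau$, and leaves LO and $\mathrm{Err}_{\rm out}$ unchanged. Apply Theorem 2 with $\theta=(\bar\tau/2)^{3/2}/n$. In (a) we have $\theta\le1$. In (b) with $\gamma>2/3$, $\theta$ grows like a positive power of $n$. ∎

## 3 Comparison of LO and an independent test set

Let $\mathrm{HO}$ be the average loss of $\hat\beta$ on $n$ fresh observations.

**Corollary 2.** Under the conditions of Theorem 2,

$$\mathbb E(\mathrm{HO}-\mathrm{Err}_{\rm out})^2\le\frac{0.56}{n\lambda},\qquad \big(\mathbb E[\mathrm{LO}-\mathrm{Err}_{\rm out}]\big)^2\le\frac C{n\lambda}.$$

In particular, let $\lambda=n^{-\gamma}$ with $2/3<\gamma\le3/4$. Then HO is consistent in mean square and the bias of LO tends to zero, while $\operatorname{Var}(\mathrm{LO}-\mathrm{Err}_{\rm out})\to\infty$.

*Proof.* The first bound follows from (4) below, since $\ell$ is 1-Lipschitz. The second follows from Lemma 9, since $\mathbb EV_1=0$ in (2). The last claim then follows from Theorem 2. ∎

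The individual losses are thus not too variable, and the smaller training set does no harm. The failure comes from the correlation between the held-out losses.

## 4 Numerical comparison

Table 2 of Rahnama Rad et al. (2020) uses $\rho=\delta=1$ and $\lambda=0.1$, so $\tau=10$. Theorem 1 gives $84/n$ in this setting, about 75 times less than their bound. The two middle columns below are taken from their table.

| $n=p$ | Simulated MSE | Earlier bound | Theorem 1 |
|---:|---:|---:|---:|
| 100 | 0.0136 | 63.12 | 0.840 |
| 500 | 0.0026 | 12.62 | 0.168 |
| 1100 | 0.0012 | 5.74 | 0.077 |

That design is far from the separability threshold. By Corollary 1, a bound that depends on the design only through $\rho$ and $\delta$ must nevertheless grow like $\lambda^{-3/2}$ up to logarithms.

## 5 Conclusion

For ridge regularized logistic regression with $n/p\le2$ and small $\lambda\gtrsim n^{-2/3}$, the worst-case mean squared error of LO is $\lambda^{-3/2}/n$ up to logarithmic factors. Mean square consistency is lost at the scale $\lambda\approx n^{-2/3}$. We have not determined the logarithmic factors, the exact rate of divergence below this scale, or whether the divergence also holds in probability. We expect the same exponent along the whole Candès–Sur boundary, which would cover $n/p>2$, but our proof uses the symmetry of the null model.

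# Supplementary Material

## A Notation

Let $a(u)\triangleq-\ell'(u)=1/(1+e^u)$. This function is decreasing, $u\,a(u)\le0.28$, and $\ell''(u)=a(u)(1-a(u))\le\min(1,e^{-u})$. Define

$$H_S\triangleq\lambda I+\sum_{j\in S}\ell''(z_j^\top\beta_S)z_jz_j^\top,\qquad W_S\triangleq\sum_{j\in S}z_jz_j^\top,$$

$$\mathcal E(\beta)\triangleq\mathbb E\,\ell(z_o^\top\beta),\qquad g(z,\beta)\triangleq\ell(z^\top\beta)-\mathcal E(\beta).$$

Under Assumption 1, $\mathcal E$ is $\sqrt{\rho/p}$-Lipschitz. We write $\mu_l(S)$ for the $l$-th smallest eigenvalue of $W_S$, $\mathbb E_S$ for expectation given $(z_j)_{j\in S}$, and $\Pi_U$ for the orthogonal projection onto a subspace $U$.

## B Background material on Gaussian vectors and matrices

We use Gaussian concentration, the Gaussian Poincaré inequality, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, the usual tail bound for the norm of a Gaussian matrix, and the following two results.

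**Fact 1** (Szarek, 1991). Let a $p\times p$ matrix have i.i.d. $\mathcal N(0,1/p)$ entries, and let $1\le l\le p/2$. With probability at least $1-Ce^{-cl^2}$, its $l$-th smallest singular value lies in $[cl/p,\,Cl/p]$.

**Fact 2** (convex Gaussian min-max theorem; Thrampoulidis et al., 2015). Let $G\in\mathbb R^{N\times p}$, $\zeta\in\mathbb R^N$ and $\zeta'\in\mathbb R^p$ have independent standard normal entries. Let $\omega$ and $\alpha$ range over compact convex sets, and let $\psi$ be continuous and concave. Put

$$\Lambda=\min_\omega\max_\alpha\{\alpha^\top G\omega+\psi(\alpha)\},\qquad \tilde\Lambda=\min_\omega\max_\alpha\{\|\omega\|\zeta^\top\alpha+\|\alpha\|\zeta'^\top\omega+\psi(\alpha)\}.$$

Then $\mathbb P(\Lambda<t)\le2\mathbb P(\tilde\Lambda\le t)$ and $\mathbb P(\Lambda>t)\le2\mathbb P(\tilde\Lambda\ge t)$ for every $t$.

## C Proof of Theorem 1

We use the decomposition of Rahnama Rad et al. (2020):

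$$\mathrm{LO}-\mathrm{Err}_{\rm out}=V_1+V_2,\qquad V_1\triangleq\frac1n\sum_ig(z_i,\hat\beta_{/i}),\qquad V_2\triangleq\frac1n\sum_i\big(\mathcal E(\hat\beta_{/i})-\mathcal E(\hat\beta)\big).\tag{2}$$

Let $T\triangleq\{3,\dots,n\}$ and $B_{12}\triangleq g(z_1,\beta_{T+2})-g(z_1,\beta_T)$, and define $B_{21}$ symmetrically. Exchangeability, Lemma 2 below and Jensen's inequality give

$$\mathbb EV_1^2=\frac1n\mathbb E\,g(z_1,\hat\beta_{/1})^2+\frac{n-1}n\mathbb E B_{12}B_{21},\qquad \mathbb EV_2^2\le\mathbb E\big(\mathcal E(\hat\beta)-\mathcal E(\hat\beta_{/1})\big)^2.\tag{3}$$

By Lemma 1(a), for every $S$,

$$\mathbb E(z_o^\top\beta_S)^2\le\frac\rho p\cdot\frac{0.28\,n}\lambda=0.28\,\tau.\tag{4}$$

Since $\sqrt{0.28}\le0.53$, Lemma 1(b) now gives, for $i\notin S$,

$$\frac\rho p\,\mathbb E\|\beta_{S+i}-\beta_S\|^2\le\frac{C_\tau}n,\qquad C_\tau\triangleq0.28\,\tau+0.53\,\tau^{3/2}.$$

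The loss is 1-Lipschitz, and conditional centering does not increase a second moment. Hence $\mathbb Eg(z_1,\hat\beta_{/1})^2\le0.28\tau$, $\mathbb EB_{12}B_{21}\le\mathbb EB_{12}^2\le C_\tau/n$, and $\mathbb EV_2^2\le C_\tau/n$. Therefore

$$\mathbb E(V_1+V_2)^2\le2\mathbb EV_1^2+2\mathbb EV_2^2\le(0.56\,\tau+4C_\tau)/n,$$

which is the stated bound. ∎

Part (b) of the next lemma is a stability estimate of a standard kind (Bousquet and Elisseeff, 2002; Zhang, 2003). Part (c) is also standard; see, for example, Bellec (2025).

**Lemma 1.** Let $i\notin S$, $m=z_i^\top\beta_S$ and $u=z_i^\top\beta_{S+i}$.

(a) $\lambda\|\beta_S\|^2=\sum_{j\in S}a(z_j^\top\beta_S)\,z_j^\top\beta_S\le0.28\,|S|$.

(b) $u\ge m$ and $\lambda\|\beta_{S+i}-\beta_S\|^2\le0.28+(-m)_+$.

(c) The map $z_i\mapsto\beta_{S+i}$ is smooth, with Jacobian $H_{S+i}^{-1}\big(a(u)I-\ell''(u)z_i\beta_{S+i}^\top\big)$.

*Proof.* The optimality condition is $\lambda\beta_S=\sum_{j\in S}a(z_j^\top\beta_S)z_j$. Its inner product with $\beta_S$ gives (a).

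The objective for $S$ is $\lambda$-strongly convex. Its gradient is $0$ at $\beta_S$ and $a(u)z_i$ at $\beta_{S+i}$. Hence $\lambda\|\beta_{S+i}-\beta_S\|^2\le a(u)(u-m)$, which gives (b).

Part (c) is the implicit function theorem applied to the optimality condition for $S+i$. ∎

The following identity is due to Kumar et al. (2013), and is also used by Rahnama Rad et al. (2020).

**Lemma 2.** Let $i\ne j$ belong to $S$. Let $f(z,\beta)$ have mean zero in $z$ at each fit below, with finite second moments. Put $F_{ij}=f(z_i,\beta_{S-i})-f(z_i,\beta_{S-i-j})$. Then

$$\mathbb E\,f(z_i,\beta_{S-i})f(z_j,\beta_{S-j})=\mathbb E\,F_{ij}F_{ji}.$$

*Proof.* Expand $F_{ij}F_{ji}$. The two terms containing $f(z_j,\beta_{S-i-j})$ vanish on integrating over $z_i$. The term $f(z_i,\beta_{S-i-j})f(z_j,\beta_{S-j})$ vanishes on integrating over $z_j$. ∎

## D Proof of Theorem 2

In this appendix the $z_i$ are i.i.d. $\mathcal N(0,I/p)$, $n=2p$, and $n^{-3/4}\le\lambda\le\lambda_0$. We decrease $\lambda_0$ finitely many times without comment. For nonempty $S$, $\beta_S\neq0$ almost surely. Set

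$$L\triangleq\log(1/\lambda),\qquad w\triangleq(1+\sqrt\theta)L^2,\qquad k\triangleq\lceil n\sqrt\lambda\,L^{34}\rceil,\qquad k'\triangleq\lceil w\rceil k.$$

Since $n\ge\lambda^{-4/3}$,

$$\theta\le\lambda^{-1/6},\qquad w\le2\lambda^{-1/12}L^2,\qquad n\lambda\ge\lambda^{-1/3},\qquad 2k\le k'\le p/2.\tag{5}$$

The central object is the positive semidefinite matrix

$$K\triangleq\mathbb E_T\big[a(z_2^\top\beta_T)\,a(z_2^\top\beta_{T+2})\,H_{T+2}^{-1}\big].$$

Lemmas 7, 8 and 9 below state that

$$\frac{\mathbb E\|K\|_F^2}{p^2}\ge\frac{c\,\theta L^{-156}}{1+\sqrt\theta},\qquad \mathbb EB_{12}B_{21}\ge\frac{\mathbb E\|K\|_F^2}{2p^2}-C\theta\lambda^{1/10},\qquad \mathbb EV_2^2\le C\theta\sqrt\lambda.$$

Combining them with (3) and $(V_1+V_2)^2\ge V_1^2/2-V_2^2$ yields

$$\mathbb E(\mathrm{LO}-\mathrm{Err}_{\rm out})^2\ge\frac{c\,\theta L^{-156}}{1+\sqrt\theta}-C\theta\lambda^{1/10}.$$

By (5), the first term is at least $c\,\theta\lambda^{1/12}L^{-156}$, so it absorbs the second. Since $\theta/(1+\sqrt\theta)\ge\min(\theta,\sqrt\theta)/2$, the theorem follows. ∎

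### D.1 The norm of the fit

Lemma 1(a) gives $\|\beta_S\|/\sqrt p\le\lambda^{-1/2}$. At the threshold this is nearly attained. Fact 2 was applied to logistic regression with a fixed penalty by Salehi et al. (2019); here we need an estimate that is uniform in $\lambda$.

**Lemma 3.** Let $R_1\triangleq\lambda^{-1/2}L^{-6}$ and $|S|\ge n-4$. Then $\mathbb P(\|\beta_S\|\le R_1\sqrt p)\le\lambda$. Consequently, for $i\notin S$ and $t\ge1$,

$$\mathbb P(|z_i^\top\beta_S|\le t)\le t/R_1+\lambda\le2t\sqrt\lambda\,L^6.\tag{6}$$

*Proof.* Let $N=|S|$, $R_2=\lambda^{-1/2}/L$, and

$$\Lambda(R)=\min_{\|\beta\|\le R\sqrt p}\frac1N\sum_{j\in S}\ell(z_j^\top\beta).$$

On the ball of radius $R_2\sqrt p$, the penalty divided by $N$ is at most $L^{-2}$. It therefore suffices to show that $\Lambda(R_1)-\Lambda(R_2)>L^{-2}$ with probability at least $1-\lambda$.

*Step 1: the auxiliary problem.* We have $\ell(u)=\max_{0\le\alpha\le1}\{h(\alpha)-\alpha u\}$, where $h$ is the binary entropy in natural units. On $\mathbb R^N$ write $\langle\alpha,\zeta\rangle=\alpha^\top\zeta/N$, $|\alpha|^2=\langle\alpha,\alpha\rangle$ and $\bar h(\alpha)=N^{-1}\sum_jh(\alpha_j)$.

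Apply Fact 2 with $\omega=\beta/\sqrt p$. For fixed $\|\omega\|$, the direction $-\zeta'$ is optimal for all $\alpha$ simultaneously. So the auxiliary value for $\Lambda(R)$ is

$$\tilde\Lambda(R)=\min_{0\le r\le R}\ \max_{\alpha\in[0,1]^N}\Big\{\bar h(\alpha)+r\langle\zeta,\alpha\rangle-r|\alpha|\,\|\zeta'\|/\sqrt N\Big\}.$$

Put $\varepsilon=\lambda^{3/5}$, $t_2=\sqrt{L-8\log L}$ and $t_1=\sqrt{t_2^2-1}$. Then $e^{-t_2^2/2}=\sqrt\lambda L^4$ and $N\varepsilon^2\ge\lambda^{-2/15}/2$. A standard normal $Z$ satisfies $\mathbb E(Z-t)_+^2\le e^{-t^2/2}$ for $t\geq0$. By Gaussian concentration and the DKW inequality, the following hold together with probability at least $1-Ce^{-cN\varepsilon^2}\ge1-\lambda/4$:

- both $|\zeta_+|$ and $\|\zeta'\|/\sqrt N$ are within $\varepsilon$ of $2^{-1/2}$;
- $|(\zeta-t_1)_+|\le e^{-t_1^2/4}+\varepsilon$;
- the empirical distribution function of the entries of $\zeta$ is uniformly within $\varepsilon$ of the normal one.

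We work on this event. Define $\Gamma(\alpha)=|\alpha||\zeta_+|-\langle\zeta,\alpha\rangle$, which is nonnegative on $[0,1]^N$. For $R\le\lambda^{-1/2}$, replacing $\|\zeta'\|/\sqrt N$ by $|\zeta_+|$ changes the value by at most $2R\varepsilon\le2\lambda^{1/10}$. After this replacement $r=R$ is optimal, so

$$\tilde\Lambda(R)=\max_{\alpha\in[0,1]^N}\{\bar h(\alpha)-R\,\Gamma(\alpha)\}+O(\lambda^{1/10}).\tag{7}$$

*Step 2: a one-parameter family.* For $s\ge0$ let $\alpha^s=\min(s\zeta_+,1)$ entrywise, and let $\kappa(s)=\mathbb E\,h(\min(sZ_+,1))$. The function $x\mapsto h(\min(sx_+,1))$ has total variation at most $2$. Hence $|\bar h(\alpha^s)-\kappa(s)|\le2\varepsilon$ for all $s$. With $\varphi$ the normal density,

$$\kappa'(s)=\int_0^{1/s}x\log\frac{1-sx}{sx}\,\varphi(x)\,dx.$$

The integrand is negative only for $x>1/(2s)$, and that part has absolute value at most $s^{-2}\varphi(1/(2s))$. The part over $[1,2]$ tends to infinity as $s\to0$. Thus $\kappa'\ge1$ on $(0,1/t_1]$, and

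$$\kappa(1/t_1)-\kappa(1/t_2)\ge\frac1{t_1t_2(t_1+t_2)}\ge\frac12L^{-3/2}.\tag{8}$$

*Step 3: lower bound at $R_1$.* Take $\alpha=\alpha^{1/t_1}$. Then $\langle\zeta,\alpha\rangle=\langle\zeta_+,\alpha\rangle$, and the inequality of arithmetic and geometric means gives

$$\Gamma(\alpha)\le\frac{t_1}2\Big|\alpha-\frac{\zeta_+}{t_1}\Big|^2=\frac{|(\zeta-t_1)_+|^2}{2t_1}\le e^{-t_1^2/2}+\varepsilon^2\le C\sqrt\lambda L^4.$$

By (7), $\tilde\Lambda(R_1)>\kappa(1/t_1)-CL^{-2}$.

*Step 4: upper bound at $R_2$.* Let $\alpha$ attain the maximum in (7) for $R=R_2$. Comparison with the zero vector gives $\Gamma(\alpha)\le1/R_2$. Put $s=|\alpha|/|\zeta_+|\le2$. Then

$$|\alpha-s\zeta_+|^2=2s\big(|\alpha||\zeta_+|-\langle\zeta_+,\alpha\rangle\big)\le4\Gamma(\alpha)\le4\sqrt\lambda L.\tag{9}$$

Suppose that $s\ge1/t_2$. Every coordinate with $\zeta_j>t_2+1/t_2$ then has $s\zeta_j-\alpha_j\ge t_2^{-2}\ge1/L$. The fraction of such coordinates is at least $ce^{-t_2^2/2}/t_2-\varepsilon\ge c\sqrt\lambda L^{7/2}$. The left side of (9) would be at least $c\sqrt\lambda L^{3/2}$, a contradiction. Hence $s<1/t_2$.

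Truncation gives $|\alpha-\alpha^s|\le|\alpha-s\zeta_+|$, and $h$ is Hölder continuous with exponent $1/2$. So (9) implies

$$\bar h(\alpha)\le\kappa(s)+2\varepsilon+C(\sqrt\lambda L)^{1/4}.$$

Since $\kappa(s)\le\kappa(1/t_2)$, (7) gives $\tilde\Lambda(R_2)<\kappa(1/t_2)+CL^{-2}$.

By Fact 2, the bounds of Steps 3 and 4 hold for $\Lambda$, with weak inequalities, outside an event of probability at most $\lambda$. With (8), they give $\Lambda(R_1)-\Lambda(R_2)\ge L^{-3/2}/2-CL^{-2}>L^{-2}$.

Finally, (6) holds because $z_i^\top\beta_S$ is $\mathcal N(0,\|\beta_S\|^2/p)$ given $\beta_S$. ∎

### D.2 Held-out margins and small eigenvalues

**Lemma 4.** Let $i,j\notin S$ be distinct, $\Delta=\beta_{S+i}-\beta_S$ and $d=z_j^\top\Delta$. Then

$$\mathbb E\|\Delta\|^2\le C\lambda^{-3/2},\qquad \mathbb Ed^4\le C\theta^2,\qquad \mathbb P(|d|>w)\le\lambda/n.$$

*Proof.* Write $z_i^\top\beta_S=Z'\|\beta_S\|/\sqrt p$ and $d=Z\|\Delta\|/\sqrt p$, with $Z,Z'$ standard normal. Lemma 1 gives $\|\Delta\|^2\le\lambda^{-3/2}(1+|Z'|)$. Hence $|d|\le C\sqrt\theta\,(1+Z^2+Z'^2)$. This proves the moment bounds, and also

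$$\mathbb P(|d|>w)\le Ce^{-cw/\sqrt\theta}\le Ce^{-cL^2}e^{-c/\sqrt\theta}\le Ce^{-cL^2}\theta\le\lambda^{5/2}\theta=\lambda/n.\qquad∎$$

**Lemma 5.** Let $|S|\ge n-2$, and let $J_S(t)$ be the number of $j\in S$ with $z_j^\top\beta_{S-j}\le t$. Then

$$\mathbb P\big(J_S(L)>p+k\big)+\mathbb P\big(J_S(-w)<p-k'\big)\le CL^{-27}.$$

*Proof.* By symmetry of the normal law, $f(z,\beta)=\mathbf 1\{z^\top\beta\le0\}-1/2$ has mean zero in $z$ for $\beta\ne0$. In particular, $\mathbb EJ_S(0)=|S|/2$.

Fix $i\ne j$ in $S$. Put $m_i=z_i^\top\beta_{S-i-j}$ and $\Delta_j=\beta_{S-i}-\beta_{S-i-j}$, and define $m_j,\Delta_i$ symmetrically. In Lemma 2 we have $|F_{ij}F_{ji}|\le1$, and the product vanishes unless

$$|m_i|\le|z_i^\top\Delta_j|\quad\text{and}\quad|m_j|\le|z_j^\top\Delta_i|.\tag{10}$$

Suppose that (10) holds and $|m_i|\ge\max(|m_j|,1)$. Write $z_i^\top\Delta_j=Z\|\Delta_j\|/\sqrt p$ with $Z$ standard normal. By Lemma 1(b),

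$$m_i^2\le\frac{Z^2(0.28+|m_j|)}{\lambda p}\le\frac{2Z^2m_i^2}{\lambda p}.$$

This forces $Z^2\ge\lambda p/2\ge\lambda^{-1/3}/4$, which has probability at most $\lambda$. The same holds with $i$ and $j$ exchanged.

In the remaining case $|m_i|,|m_j|\le1$. These two variables are independent given $\beta_{S-i-j}$, so by Lemma 3 this case has probability at most $R_1^{-2}+\lambda$. Altogether,

$$\operatorname{Var}J_S(0)\le n+n^2(R_1^{-2}+3\lambda)\le Cn^2\lambda L^{12}.$$

Chebyshev's inequality gives $\mathbb P(|J_S(0)-p|>k/2)\le CL^{-56}$. By (6),

$$\mathbb E[J_S(L)-J_S(0)]\le2kL^{-27},\qquad \mathbb E[J_S(0)-J_S(-w)]\le2k'L^{-28}.$$

Markov's inequality at the levels $k/2$ and $k'/2$ completes the proof. ∎

**Lemma 6.** With probability at least $1-\lambda$, we have $\|W_{[n]}\|\le9$ and, for all $A\subseteq[n]$,

$$|A|\le p+k\ \Longrightarrow\ \mu_k(A)\le C(k/p)^2,\qquad |A|\ge p-k'\ \Longrightarrow\ \mu_{2k'}(A)\ge c(k'/p)^2.$$

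*Proof.* The norm bound fails with probability at most $e^{-cp}$. Apply Fact 1 with $l=2k$ and $l=k'$ to every set $A'$ of exactly $p$ observations. There are at most $2^n$ such sets, and $k^2\ge n\lambda^{-1/3}$ by (5). So, outside an event of probability at most $\lambda/2$, every such set satisfies

$$\mu_{2k}(A')\le C(k/p)^2,\qquad \mu_{k'}(A')\ge c(k'/p)^2.$$

If $|A|\le p+k$, choose $A'$ with $|A\setminus A'|\le k$. Then $W_A\preceq W_{A'}+W_{A\setminus A'}$, and the last matrix has rank at most $k$. Interlacing gives $\mu_k(A)\le\mu_{2k}(A')$.

If $|A|\ge p-k'$, choose $A'$ with $|A'\setminus A|\le k'$. The same argument gives $\mu_{k'}(A')\le\mu_{2k'}(A)$. ∎

### D.3 The three main estimates

**Lemma 7.** $\mathbb E\|K\|_F^2/p^2\ge c\,\theta L^{-156}/(1+\sqrt\theta)$.

*Proof.* Let $S=T+2$ and $u=z_2^\top\beta_S$. By Lemma 1(b), the scalar weight in the definition of $K$ is at least $a(u)^2$.

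We first bound this weight. Put $\bar a=\mathbb Ea(u)$, and note that $u\le\log(1/a(u))$. Jensen's inequality, Lemma 1(a), exchangeability and Lemma 3 give

$$\bar a\log(1/\bar a)\ge\mathbb E[a(u)u]=\frac{\lambda\,\mathbb E\|\beta_S\|^2}{n-1}\ge\frac{L^{-12}}3.$$

Hence $\bar a\ge L^{-13}$ and $\mathbb Ea(u)^2\ge L^{-26}$.

Next, define

$$A=\{j\in S:z_j^\top\beta_{S-j}\le L\},\qquad A_0=\{j\in T:z_j^\top\beta_{T-j}\le-w\}.$$

Let $U$ be spanned by eigenvectors for the $k$ smallest eigenvalues of $W_A$. Let $U_0$ be spanned by eigenvectors for the $2k'$ smallest eigenvalues of $W_{A_0}$. We choose $U_0$ as a measurable function of $(z_j)_{j\in T}$ alone.

Let $\mathcal G$ be the event on which the conclusions of Lemma 6 hold, $|A|\le p+k$, $|A_0|\ge p-k'$, and $|z_j^\top(\beta_{S-j}-\beta_{T-j})|\le w$ for all $j\in T$. By Lemmas 4, 5 and 6, $\mathbb P(\mathcal G^c)\le CL^{-27}$. We now work on $\mathcal G$.

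For $j\in S\setminus A$, Lemma 1(b) gives $z_j^\top\beta_S>L$, so $\ell''(z_j^\top\beta_S)\le\lambda$. Thus $H_S\preceq W_A+10\lambda I$. Since $\lambda\le(k/p)^2$,

$$H_S^{-1}\succeq(W_A+10\lambda I)^{-1}\succeq c\,(p/k)^2\,\Pi_U.$$

Moreover, $A_0\subseteq A$. So every unit vector $x\in U$ satisfies

$$c(k'/p)^2\,\|x-\Pi_{U_0}x\|^2\le x^\top W_{A_0}x\le x^\top W_Ax\le C(k/p)^2.$$

As $k'/k\ge L^2$, this gives $\|\Pi_{U_0}x\|^2\ge1/2$. Hence $\operatorname{tr}(\Pi_{U_0}\Pi_U)\ge k/2$, and $\operatorname{tr}(\Pi_{U_0}H_S^{-1})\ge cp^2/k$ on $\mathcal G$.

Off $\mathcal G$ this trace is still nonnegative. Because $U_0$ does not depend on $z_2$,

$$\sqrt{2k'}\;\mathbb E\|K\|_F\ge\mathbb E\operatorname{tr}(\Pi_{U_0}K)\ge\frac{cp^2}k\,\mathbb E[a(u)^2\mathbf 1_{\mathcal G}]\ge\frac{cp^2}k\big(L^{-26}-CL^{-27}\big).$$

Therefore $\mathbb E\|K\|_F^2/p^2\ge cp^2L^{-52}/(k^2k')\ge c\,\theta L^{-154}/w$, as claimed. ∎

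The next proof expresses a covariance through the trace of a squared Jacobian, an idea familiar from the second-order Stein formula of Bellec and Zhang (2021).

**Lemma 8.** $\mathbb EB_{12}B_{21}\ge\mathbb E\|K\|_F^2/(2p^2)-C\theta\lambda^{1/10}$.

*Proof.* For $i=1,2$ put

$$m_i=z_i^\top\beta_T,\qquad \Delta_i=\beta_{T+i}-\beta_T,\qquad \xi_i=a(m_i)z_i-\mathbb E_T[a(m_i)z_i].$$

*Step 1: linearizing the test loss.* Let $d=z_1^\top\Delta_2$ and $r=\ell(m_1+d)-\ell(m_1)+a(m_1)d$. Then

$$B_{12}=-\xi_1^\top\Delta_2+(r-\mathbb E_{T+2}\,r).$$

We always have $|r|\le|d|$. If $|m_1|>2w$ and $|d|\le w$, the segment from $m_1$ to $m_1+d$ avoids $[-L,L]$. The function $a$ varies by at most $\lambda$ on that segment, so $|r|\le\lambda|d|$. By Cauchy–Schwarz, Lemma 4, (5) and (6),

$$\mathbb Er^2\le C\theta\lambda^2+C\theta\big(w\sqrt\lambda L^6\big)^{1/2}\le C\theta\lambda^{5/24}L^4\le C\theta\lambda^{1/5}.$$

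Also $\mathbb E(\xi_1^\top\Delta_2)^2\le\mathbb Ed^2\le C\theta$. The same bounds hold for $B_{21}$. The pairs $(\Delta_1,\xi_1)$ and $(\Delta_2,\xi_2)$ are i.i.d. given $(z_j)_{j\in T}$. Thus, with $M\triangleq\mathbb E_T[\Delta_2\xi_2^\top]$,

$$\mathbb EB_{12}B_{21}=\mathbb E[(\xi_1^\top\Delta_2)(\xi_2^\top\Delta_1)]+O(\theta\lambda^{1/10})=\mathbb E\operatorname{tr}(M^2)+O(\theta\lambda^{1/10}).\tag{11}$$

*Step 2: integration by parts.* Let $v=\beta_T/\|\beta_T\|$, $\Pi=I-vv^\top$, $u=z_2^\top\beta_{T+2}$ and $H=H_{T+2}$. Since $H\succeq\lambda I$ and $H\succeq\ell''(u)z_2z_2^\top$,

$$\|\ell''(u)H^{-1}z_2\|^2\le\lambda^{-1}\ell''(u)\,z_2^\top H^{-1}z_2\le\lambda^{-1}.\tag{12}$$

In particular, by Lemma 1, the Jacobian of $z_2\mapsto\Delta_2$ is bounded.

Given $(z_j)_{j\in T}$, the vector $\Pi z_2$ is $\mathcal N(0,\Pi/p)$ and is independent of $m_2$. Hence $\Pi\xi_2=a(m_2)\Pi z_2$. Integrate by parts in $\Pi z_2$, using Lemma 1(c) and $\beta_{T+2}^\top\Pi=\Delta_2^\top\Pi$. This gives

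$$M\Pi=\frac Kp-Q,\qquad Q\triangleq\frac1p\Big(Kvv^\top+\mathbb E_T\big[a(m_2)\ell''(u)H^{-1}z_2\Delta_2^\top\big]\Pi\Big).$$

By $\|K\|\le1/\lambda$, (12), Lemma 4 and (5),

$$\mathbb E\|Q\|_F^2+\mathbb E\|v^\top M\Pi\|^2\le\frac{C\lambda^{-5/2}}{p^2}\le C\theta^2\sqrt\lambda\le C\theta\lambda^{1/3}.\tag{13}$$

*Step 3: the trace.* Write $M=M\Pi+bv^\top$, where $b=Mv=\mathbb E_T[\Delta_2\,\xi_2^\top v]$. Since $\mathbb E_T(\xi_2^\top v)^2\le1/p$, we have $\mathbb E\|b\|^2\le\mathbb E\|\Delta_2\|^2/p\le C\theta$. Because $K$ is symmetric,

$$\begin{aligned}\operatorname{tr}(M^2)&=\operatorname{tr}\big((K/p-Q)^2\big)+2v^\top M\Pi b+(v^\top b)^2\\&\ge\frac{\|K\|_F^2}{2p^2}-3\|Q\|_F^2-2\|v^\top M\Pi\|\,\|b\|.\end{aligned}$$

By (13) and Cauchy–Schwarz, the last two terms have expectation $O(\theta\lambda^{1/6})$. Substitute this into (11). ∎

The bound on $\mathbb EV_2^2$ in Appendix C is of order $\theta$, which would allow $V_2$ to cancel $V_1$. The last lemma rules this out.

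**Lemma 9.** $\mathbb EV_2^2\le C/(n\lambda)=C\theta\sqrt\lambda$.

*Proof.* Let $H=H_{[n]}$, $u_i=z_i^\top\hat\beta$ and $q=H^{-1}\nabla\mathcal E(\hat\beta)$. Since $\|\nabla\mathcal E\|^2\le1/p$,

$$\|q\|^2\le\frac1{\lambda^2p},\qquad \sum_i\ell''(u_i)^2(z_i^\top q)^2\le q^\top Hq\le\frac1{\lambda p}.$$

By Lemma 1(c), the gradient of $\mathcal E(\hat\beta)$ with respect to $z_i$ is $a(u_i)q-\ell''(u_i)(z_i^\top q)\hat\beta$. As $\|\hat\beta\|^2\le n/\lambda$, the squared norms of these $n$ gradients sum to at most $4n/(\lambda^2p)$.

Put $Y=\mathcal E(\hat\beta)-\mathcal E(\hat\beta_{/1})$. Let $\bar Y$ and $\sigma^2$ be its mean and variance given $z_2,\dots,z_n$. Exchangeability and the Poincaré inequality for $z_1\sim\mathcal N(0,I/p)$ give

$$\mathbb E\sigma^2\le\frac4{(\lambda p)^2}.$$

With conditional probability $1/2$ we have $z_1^\top\hat\beta_{/1}\ge0$. On that event, Lemma 1(b) gives $|Y|\le(\lambda p)^{-1/2}$. It follows that $|\bar Y|\le(\lambda p)^{-1/2}+\sqrt2\,\sigma$. By (3) and (5),

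$$\mathbb EV_2^2\le\mathbb EY^2=\mathbb E\bar Y^2+\mathbb E\sigma^2\le\frac2{\lambda p}+\frac{20}{(\lambda p)^2}\le\frac C{n\lambda}.\qquad∎$$
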